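# An Approximation Scheme for Capacitated Network Design in Planar Graphs with Splittable, Polynomially Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-commodity network loading, cables are bought for the edges of a graph so that given supplies can be shipped to given demands. We give a deterministic $(1+\varepsilon)$-approximation algorithm for planar graphs when flow may be split. It allows any number of sources and sinks and arbitrary cable capacities, and it overloads no cable. Several cable types are allowed if their prices lie within a fixed ratio. For fixed $\varepsilon$ and price ratio, the running time is polynomial in the input size and the total supply. In particular, the unit-demand problem of Hassin, Ravi and Salman has a polynomial-time approximation scheme on planar graphs for every capacity, where their method gives $2+\varepsilon$. For their problem with unsplittable integer demands we obtain ratio $2+\varepsilon$ on planar graphs, and any ratio below $3/2$ is NP-hard.

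**Key Words.** Network design, Approximation scheme, Planar graph, Capacity installation, Spanner.

## 1. Introduction

Transmission capacity is sold in indivisible units, so a good network must keep its routes short and its cables full. Hassin, Ravi and Salman [HRS] pay for these goals separately. They gather demand on a Steiner tree and send full loads along shortest paths, and each part may cost as much as the optimum. Cables are usually laid along roads or ducts, which form a nearly planar graph. We show that in planar graphs both goals can be met together, with arbitrarily small loss.

The *network loading problem* is the following. We are given a connected undirected graph $G=(V,E)$ with $n$ nodes and rational edge lengths $c_e>0$. Each node has an integer balance $b(v)$, positive at sources and negative at sinks. The balances sum to zero, and $D$ denotes the total supply. Cable type $i$ has a positive integer capacity $U_i$ and a price $\sigma_i$ per unit length. We scale prices so that $1\le\sigma_i\le\kappa$ and call $\kappa$ the *price ratio*. Any number of cables may be placed on an edge. We seek a cheapest installation that supports a flow with balances $b$.

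The capacitated network design problem (CND) of [HRS] has one sink and one cable type, and each source must use a single path. With unit demands the last condition is automatic by integrality of flows. Unit-demand CND is therefore a case of network loading with $\kappa=1$ and $D<n$.

Improving on Salman et al. [SCRS], the algorithms of [HRS] have ratio $\alpha+1$ for unit demands and $\alpha+2$ for integer demands, where $\alpha$ is the ratio for the Steiner tree problem. With the planar Steiner tree scheme of Borradaile, Klein and Mathieu [BKM], these become $2+\varepsilon$ and $3+\varepsilon$. We know of no better published polynomial-time ratios for planar graphs. For one sink and arbitrary cable types, Grandoni and Rothvoß [GR] obtain $20.41$ in general graphs.

Known approximation schemes need more time or more restrictions. In the Euclidean plane with polynomially bounded demands, there are quasi-polynomial schemes [CCG+], [ACLW], and a polynomial one for a single sink and limited capacity [ACLW]. Nematollahi and Vaz [NV] give a scheme for a facility location version on trees. Le [L] embeds planar graphs into treewidth $O(\log n/\varepsilon)$ with expected distortion $1+\varepsilon$. The natural dynamic program for network loading records a flow value at each node of a bag, so this embedding gives time $(nD)^{O(\log n/\varepsilon)}$. Our main result is a polynomial bound.

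**Theorem 1.1.** *For every fixed $\varepsilon>0$ and $\kappa\ge1$, network loading on planar graphs with price ratio at most $\kappa$ has a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is polynomial in the input size and $D$.*

Unit-demand CND contains the Steiner tree problem. Unless P = NP, it therefore has no fully polynomial scheme on planar graphs [GJ] and no approximation scheme on general graphs [BP].

We follow the outline of Klein's framework [K2]: find a light subgraph containing a near-optimal solution, cut it along a cheap edge set, and solve the pieces. Capacities obstruct both the subgraph and the cutting.

Buying the cheap edges restores connectivity between pieces, but it does not let them exchange large flows. We coordinate the pieces by a linear program in which they agree only in expectation. The central step, Lemma 2.2, shows that any distribution of planar flows can be concentrated within a constant number of cable loads of its mean at almost no cost, although the cost is not convex. The proof uses face potentials [H], [KNK] and a randomized discrete analogue of lamination from the calculus of variations [Da].

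The light subgraph of [BKM] is designed for connectivity and does not control loads. We construct one that nearly preserves the cost of every flow between terminals. It combines Klein's strips [K1] with a random partition whose scale is the distance to the strip boundary. Such partitions are familiar from Lipschitz extension [LN], and a random threshold on a ratio of distances is also used in [L].

Section 2 treats light graphs, Section 3 constructs the light subgraph, and Section 4 proves Theorem 1.1. Section 5 treats unsplittable demands. We end with an extension to surfaces.

**Notation.** Orient the edges arbitrarily. A *flow* is a map $f:E\to\mathbb Z$. Its *boundary* $\partial f$ gives the net outflow at each node, and $\|\partial f\|$ is the sum of the positive entries of $\partial f$. We write $d$ for distance and $c(X)$ for the total length of $X$.

Let $g(x)$ be the least price of cables with total capacity at least $|x|$. The problem is to minimize $C(f)=\sum_e c_e\,g(f_e)$ subject to $\partial f=b$, and OPT is the minimum. Put $\lambda=\min_i\sigma_i/U_i$. The function $g$ is nondecreasing in $|x|$, and

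$$g(x+y)\le g(x)+g(y),\qquad g(x)\ge1\ \ (x\ne0),\qquad \lambda|x|\le g(x)\le\lambda|x|+\kappa. \tag{1}$$

Hence $C$ is subadditive, and the support of $f$ has length at most $C(f)$.

Cancelling directed cycles increases no $|f_e|$. It leaves a sum of $\|\partial f\|$ unit flows on directed simple paths, so at most $\|\partial f\|$ units enter or leave any node. We may thus lower all capacities to at most $D$, which gives $1/D\le\lambda\le\kappa$.

Throughout, $0<\varepsilon\le1/2$. Constants in $O(\cdot)$ are absolute, and those in $O_*(\cdot)$ are computable from $\varepsilon$ and $\kappa$.

## 2. Light Graphs

In this section we solve the problem in a connected plane graph $H$, with an additive error that is a small fraction of $c(H)$.

Let $f^0$ be the flow with boundary $b$ on some spanning tree. Let $\mathcal F$ be the set of faces, and let $l_e,r_e$ be the faces to the left and right of $e$. A *height function* $h$ on $\mathcal F$ defines

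$$f^h_e=f^0_e+h(l_e)-h(r_e).$$

The flows with boundary $b$ are exactly the $f^h$ with $h$ integral. Both $f^0$ and some optimal flow are bounded by $D$ on every edge. So an optimal height function lies in $\Omega=\{-M,\dots,M\}^{\mathcal F}$, where $M=2D|\mathcal F|$.

The algorithm charges the true cost outside a cheap edge set $Z$. On $Z$ it charges only the linear cost of the expected flow. It then finds a single solution close to the expectation.

**Algorithm HEIGHTS** (parameters $\varepsilon$ and $0<\eta\le1$)

1. Put $k=\lceil109\kappa/(\varepsilon\eta)\rceil$ and compute breadth-first levels in the dual graph. Group the edges between levels $i$ and $i+1$ by $i\bmod k$. Let $Z$ be the group of least length, and put $C_0(h)=\sum_{e\notin Z}c_e\,g(f^h_e)$.
2. Among probability distributions $\mu$ on $\Omega$, with mean denoted $\bar h$, minimize
$$\mathbb E_{h\sim\mu}\,C_0(h)+\lambda\sum_{e\in Z}c_e\,|f^{\bar h}_e|. \tag{2}$$
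3. Output $f^h$ for an $h\in\Omega$ minimizing
$$\Phi(h)=C_0(h)+\lambda\sum_{e\in Z}c_e\bigl(|h(l_e)-\bar h(l_e)|+|h(r_e)-\bar h(r_e)|\bigr).$$

We have $c(Z)\le c(H)/k$. Each component of the dual without $Z$ spans at most $k$ levels, so that graph has a tree decomposition of width $O(k)$ [B], [E1].

The objective (2) depends only on the marginals of $\mu$ on the bags. Bag distributions that agree on the intersections of adjacent bags extend to a distribution on $\Omega$, by sampling down the tree. Step 2 is thus a linear program of size $(nD)^{O(k)}$. In Step 3 each added term involves a single face, so dynamic programming on the same decomposition applies. The required values of $g$ come from the knapsack recursion.

To analyze Step 3 we show how to mix two height functions. For a positive integer $P$, define $\chi:\mathbb Z\to\mathbb Z$ by $\chi(0)=0$ and

$$\chi(x+1)-\chi(x)=\begin{cases}1&\text{if }\lfloor x/P\rfloor\text{ is even},\\0&\text{otherwise.}\end{cases}$$

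Choose $\theta$ uniformly from $\{0,\dots,2P-1\}$. The *$P$-mix* of $h,h'\in\Omega$ is

$$h''(F)=h(F)+\chi\bigl(\theta+h'(F)-h(F)\bigr)-\chi(\theta),\qquad F\in\mathcal F.$$

Its heights are close to the average of the two given ones. Yet on an edge with small flows, it usually carries exactly one of the two given values.

**Lemma 2.1.** *The $P$-mix lies in $\Omega$. At every face, $h''-(h+h')/2$ has mean zero and absolute value at most $P/2$. Moreover,*

$$\mathbb E\,C_0(h'')\le\Bigl(1+\frac{2\kappa}{\lambda P}\Bigr)\frac{C_0(h)+C_0(h')}{2}.$$

**Proof.** The increments of $\chi$ are 0 or 1, so $h''(F)$ lies between $h(F)$ and $h'(F)$. The function $\chi(x)-x/2$ has period $2P$ and takes values in $[0,P/2]$. This proves the first two statements.

Fix an edge, and let $x,y,z$ be its flows under $h,h',h''$. Put $\Delta=|y-x|$. If $\Delta=0$, then $z=x=y$. Otherwise $z$ is obtained by moving from $x$ towards $y$ by the sum of $\Delta$ consecutive increments of $\chi$, starting at a uniform position modulo $2P$. Thus $z$ lies between $x$ and $y$ and has mean $(x+y)/2$. Convexity gives $\mathbb E|z|\le(|x|+|y|)/2$. Also

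$$\Pr[z=x]=\Pr[z=y]=\frac{\max(0,P-\Delta+1)}{2P}\in\Bigl[\frac12-\frac{\Delta}{2P},\ \frac12\Bigr].$$

Write $g(z)=\lambda|z|+s(z)$, where $0\le s\le\kappa$ by (1). Then $\mathbb E\,s(z)\le(s(x)+s(y))/2+\kappa\Delta/P$, and so

$$\mathbb E\,g(z)\le\frac{g(x)+g(y)}2+\frac{\kappa\Delta}{P}.$$

Finally, $\Delta\le(g(x)+g(y))/\lambda$. Multiply by $c_e$ and sum over $e\notin Z$. ∎

**Lemma 2.2.** *For every distribution $\mu$ on $\Omega$ with mean $\bar h$, there is a distribution $\mu'$ on $\Omega$ such that*

$$\mathbb E_{\mu'}C_0\le(1+\varepsilon)\,\mathbb E_\mu C_0\qquad\text{and}\qquad\lambda\,\mathbb E_{\mu'}|h(F)-\bar h(F)|\le54\kappa/\varepsilon\quad\text{for all }F\in\mathcal F.$$

**Proof.** Put $P=\lceil5\kappa/(\lambda\varepsilon)\rceil$, so that $\lambda P\le6\kappa/\varepsilon$. Choose $J$ with $2^J\ge M^2$. For $j=J,J-1,\dots,1$, replace the current distribution by that of the $(j^2P)$-mix of two independent samples from it. Let $\mu'$ be the result.

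By Lemma 2.1 the mean remains $\bar h$, and the expected cost grows by a factor of at most

$$\prod_{j\ge1}\Bigl(1+\frac{2\varepsilon}{5j^2}\Bigr)\le e^{\pi^2\varepsilon/15}\le1+\varepsilon.$$

If the variance at a face is $v$ before step $j$, it is at most $v/2+j^4P^2/4$ afterwards. Since $\sum_{j\ge1}j^42^{-j}=150$, the final variance is at most

$$2^{-J}M^2+\sum_{j\ge1}2^{1-j}\,\frac{j^4P^2}{4}\le1+75P^2\le(9P)^2.$$

Hence $\mathbb E_{\mu'}|h(F)-\bar h(F)|\le9P$. ∎

**Theorem 2.3.** *On a connected plane graph $H$, Algorithm HEIGHTS returns a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}(H)+\eta\,c(H)$, where $\mathrm{OPT}(H)$ is the optimum in $H$.*

**Proof.** The minimum of (2) is at most $\mathrm{OPT}(H)$, because $\mu$ may be concentrated on an optimal height function. Let $\mu$ and $h$ be the choices made by the algorithm. Averaging $\Phi$ over the distribution of Lemma 2.2 gives

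$$\Phi(h)\le(1+\varepsilon)\,\mathbb E_\mu C_0+108\kappa\,c(Z)/\varepsilon.$$

By (1) and the triangle inequality,

$$C(f^h)\le\Phi(h)+\sum_{e\in Z}c_e\bigl(\lambda|f^{\bar h}_e|+\kappa\bigr)\le(1+\varepsilon)\mathrm{OPT}(H)+\frac{109\kappa}{\varepsilon}\,c(Z).$$

The last term is at most $\eta\,c(H)$. ∎

This already covers the case without Steiner nodes, where [HRS] obtain ratio 2 for unit demands.

**Corollary 2.4.** *If $G$ is planar, has one sink, and every other node is a source, then network loading can be approximated within $1+O(\varepsilon)$ in time $(nD)^{O(\kappa/\varepsilon^3)}$ times a polynomial in the input size.*

**Proof.** The greedy spanner $H$ of a planar graph preserves distances within $1+\varepsilon$ and is at most $1+2/\varepsilon$ times as long as a minimum spanning tree [ADD+]. Every feasible flow here has connected spanning support, so $c(H)\le(1+2/\varepsilon)\mathrm{OPT}$. Rerouting each edge of an optimal flow through $H$ gives $\mathrm{OPT}(H)\le(1+\varepsilon)\mathrm{OPT}$. Apply Theorem 2.3 with $\eta=\varepsilon^2$. ∎

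## 3. Steiner Nodes

A subgraph $H$ *$\beta$-serves* a node set $A$ if, for every flow $f$ whose boundary is supported on $A$, some flow in $H$ has the same boundary and cost at most $\beta C(f)$. Our aim is a light subgraph serving the nodes of a given tree. We first treat one path, then a few nodes, and then two paths. The first three lemmas do not need planarity.

A path is *$\delta$-short* if the distance along it between any two of its nodes is at most $1+\delta$ times their distance in the graph.

**Lemma 3.1.** *For $\delta\ge0$, a $\delta$-short path $Q$ $(1+\delta)$-serves its own nodes.*

**Proof.** Let $f$ have its boundary on $Q$, and let $f'$ be the unique flow on $Q$ with that boundary. Let $p(x)$ be the position of $x$ along $Q$. The formula $p(v)=\min_{x\in Q}\bigl(p(x)+(1+\delta)d(x,v)\bigr)$ extends $p$ to a $(1+\delta)$-Lipschitz function on the component of $Q$.

If $xy$ is an edge of $Q$ and $p(x)<t<p(y)$, then $f'$ carries on $xy$ the net flow of $f$ out of $\{v:p(v)<t\}$. So $g(f'_{xy})$ is at most the sum of $g(f_e)$ over that cut. Integrating over $t$ gives

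$$C(f')\le\sum_{e=uv}g(f_e)\,|p(u)-p(v)|\le(1+\delta)C(f).\qquad∎$$

A *path flow* sends a constant amount along one path.

**Lemma 3.2.** *There is a computable $m=m(q,K,\varepsilon,\kappa)$ with the following property. Suppose $\partial f$ is supported on at most $q$ nodes and $\lambda\|\partial f\|\le K$. Then there are at most $m$ path flows, each of amount at most $\|\partial f\|$, whose sum has boundary $\partial f$ and whose individual costs total at most $(1+\varepsilon)C(f)$.*

**Proof.** We may assume that $f$ is nonzero and acyclic, and scale lengths so that $C(f)=1$. Put

$$R=K+\kappa,\qquad\gamma=\frac{\varepsilon}{2R},\qquad\delta=\frac{\gamma\varepsilon}{12R}.$$

Then $g(x)\le R$ for $|x|\le\|\partial f\|$. The restriction of $f$ to any edge set has boundary entries of absolute value at most $\|\partial f\|$.

We maintain an edge set $X$ and a list of path flows, such that $f|_X$ and the list together have boundary $\partial f$. Initially $X$ is the support of $f$, so $c(X)\le1$, and the list is empty.

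*One round.* Measure distances in $X$. Let $A$ be the support of $\partial(f|_X)$ and put $a=|A|$. In each component that meets $A$, take a shortest-path tree from one node of $A$, and take its paths to the other nodes of $A$ in that component. Call all these paths $Q_1,Q_2,\dots$; there are at most $a$ of them. If their union has length at most $\gamma$, stop.

Otherwise, for $r>0$, color each node $v$ with the least $i$ such that $d(v,Q_i)\le r$, and leave it uncolored if there is none. Call an edge of $X$ *mixed* if its ends have different colors or exactly one end is colored. Let $\xi(r)$ be the number of mixed edges. An edge $uv$ is mixed only if $r$ lies between $d(u,Q_i)$ and $d(v,Q_i)$ for some $i$. Hence $\int_0^\infty\xi(r)\,dr\le a$. We can therefore choose $r$ with

$$(\delta/a)\,e^{-a/\delta}\le r\le\delta/a\qquad\text{and}\qquad r\,\xi(r)\le\delta.$$

In particular, $\xi(r)\le ae^{a/\delta}$.

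Put each mixed edge, with its flow, on the list. Let $f_i$ be the restriction of $f$ to the edges of $X$ with both ends of color $i$. Its boundary is supported on nodes of color $i$ that lie in $A$ or on a mixed edge. Over all $i$ there are at most $a+2\xi(r)$ such nodes.

From each such node $v$, send $\partial f_i(v)$ units to a nearest node of $Q_i$, and list this path flow. It costs at most $Rr$. Subtracting these path flows from $f_i$ leaves a flow with boundary on $Q_i$. By Lemma 3.1 we can move that flow onto $Q_i$ at no extra cost. There it splits into edge-disjoint path flows between consecutive nodes of its boundary, which we also list. Finally, keep in $X$ only the edges with both ends uncolored.

The round increases $C(f|_X)$ plus the listed costs by at most $2Rr(a+2\xi(r))\le6R\delta$. The number of new paths and the next value of $a$ are bounded in terms of $a$ and $\delta$. All the paths $Q_i$ leave $X$, so $c(X)$ falls by more than $\gamma$. There are thus at most $1/\gamma$ rounds, and the total increase is at most $6R\delta/\gamma=\varepsilon/2$.

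*After stopping.* Route $\partial(f|_X)$ on the forest $\bigcup_iQ_i$. This adds at most $2a$ edge-disjoint path flows to the list. View each listed path as a single arc between its ends, and cancel directed cycles of these arcs. No amount increases, and afterwards every amount is at most $\|\partial f\|$. The paths in the last forest then cost at most $R\gamma=\varepsilon/2$ in total. ∎

**Lemma 3.3.** *Let $A$ have at most $q$ nodes, with pairwise distances in $[\Delta/q,\Delta]$. For fixed $q,\varepsilon,\kappa$, one can find in polynomial time a subgraph that $(1+\varepsilon)^2$-serves $A$ and has length at most a constant times $\Delta$.*

**Proof.** Put $K=\kappa q^3/\varepsilon$ and $R=K+\kappa$, and take $m$ from Lemma 3.2. A *pattern* is a multigraph with at most $m$ edges on $A$ and $2m$ additional free nodes. Each edge has a weight that is a power of $1+\varepsilon$ in $[1,2R]$. The number of patterns is constant.

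For each pattern, try all placements of the free nodes in the graph, and keep one minimizing the weighted sum of distances over the pattern's edges. Include a shortest path for each of these edges. Placing every free node at one node of $A$ shows that the included paths have total length at most $2Rm\Delta$. Also include a shortest path between every two nodes of $A$.

Let $f$ be acyclic with boundary on $A$. If $\lambda\|\partial f\|\le K$, take the path flows of Lemma 3.2 and round their prices up to powers of $1+\varepsilon$. They define a pattern and a placement of value at most $(1+\varepsilon)^2C(f)$. The amounts balance at every free node. So we may send the same amounts along the paths of the best placement, at no greater cost than that value.

If $\lambda\|\partial f\|>K$, decompose $f$ into unit paths, with $a_{xy}$ of them running from $x$ to $y$. By (1),

$$C(f)\ge\lambda\sum_{x,y}a_{xy}\,d(x,y)\ge K\Delta/q.$$

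Sending each $a_{xy}$ on a shortest path costs at most $C(f)+\kappa q^2\Delta\le(1+\varepsilon)C(f)$. ∎

We use two polynomial-time constructions of Klein [K1]; see also [BKM].

**Strips.** Cut a connected plane graph open along a tree $T$, duplicating the edges of $T$ so that they bound a new face. The resulting graph can be covered by connected plane subgraphs, called *strips*, with these properties:

- The outer boundaries of the strips have total length $O(c(T)/\varepsilon)$.
- A node of a strip that is not on its outer boundary belongs to no other strip and is not a copy of a node of $T$.
- The outer boundary of a strip contains a shortest path $N$ and an $\varepsilon$-short path $S$, with distances taken in the strip, which together contain all its outer boundary nodes. (Here $S$ is Klein's southern boundary without its last node.)

**Boundary spanner.** If a plane graph has a face boundary of length $\ell$, it has a subgraph of length $O(\ell/\varepsilon^4)$ that preserves distances between nodes of that face within $1+\varepsilon$.

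Consider one strip. Let $B$ be the node set of its outer boundary and $\ell$ the length of that boundary. Put

$$S^\circ=B\setminus V(N),\qquad\nu(v)=d(v,V(N)),\qquad\rho(v)=d(v,B).$$

Fix an integer $\Gamma\ge e^{1/\varepsilon}+2$ and put $\Lambda=6\Gamma^3$. The first step below follows Klein's rule for choosing columns.

**Algorithm STRIP**

1. Scan $S^\circ$ in order along $S$. Make $s$ a *center* if it is the first node, or if its distance along $S$ from the previous center exceeds $\nu(s)/2$.
2. For each center $s$, let $A_s$ be a maximal subset of $\{x\in B:d(x,s)\le\Lambda\nu(s)\}$ with pairwise distances at least $\nu(s)/\Lambda$.
3. Output the union of the outer boundary, its boundary spanner, and the subgraphs of Lemma 3.3 for all sets $A_s$.

**Lemma 3.4.** *The output of Algorithm STRIP has length $O_*(\ell)$ and $(1+O(\varepsilon))$-serves $B$.*

**Proof.** The nodes of $A_s$ on either $N$ or $S$ lie on a subpath of length at most $4\Lambda\nu(s)$. So Lemma 3.3 applies with $q=10\Lambda^2$ and $\Delta=2\Lambda\nu(s)$. By Step 1, the sum of $\nu(s)$ over the centers is at most $\ell+2c(S)\le3\ell$. This proves the length bound. Step 1 also ensures that every $s\in S^\circ$ is within distance $\nu(s)/2$ of a center.

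Let $f$ have its boundary on $B$. If $S^\circ$ is empty, Lemma 3.1 suffices. Otherwise, for the analysis only, divide each edge into $\lceil40/\varepsilon\rceil$ equal *pieces*. The sets $B$, $V(N)$ and $S^\circ$ still consist of original nodes. For $v\notin B$ define

$$\varphi(v)=\min_{s\in S^\circ}\frac{d(v,s)^2}{\nu(s)\,\nu(v)}.$$

Put $\varphi=\infty$ on $V(N)$ and $\varphi=0$ on $S^\circ$.

Choose $\tau\in(0,1/\varepsilon]$ and $\theta_1,\theta_2\in[0,1)$ uniformly and independently. Nodes with $\varphi\ge e^\tau$ form the *north class*, and nodes with $\varphi\le e^{-\tau}$ form the *south class*. Group the other nodes into *bands* by the value of $\lfloor\varepsilon\ln\nu(v)+\theta_1\rfloor$. Each band corresponds to a range $Le^{-1/\varepsilon}\le\nu<L$. Divide it into classes, called *cells*, by the value of $\lfloor\varepsilon\,d(o,v)/L+\theta_2\rfloor$, where $o$ is an end of $N$.

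**Claim 1.** *Each node $v$ has an anchor $a(v)\in B$ with $d(v,a(v))\le2\rho(v)$. The north anchors lie on $N$, the south anchors lie on $S$, and the anchors of any one cell lie in a single set $A_s$.*

Nodes of $B$ are their own anchors, so let $v\notin B$. If $\nu(v)>2\rho(v)$, a nearest node $s$ of $B$ lies in $S^\circ$ and has $\nu(s)>\nu(v)/2$. In that case

$$\varphi(v)\le2\rho(v)^2/\nu(v)^2<1. \tag{3}$$

Thus every north node has $\nu(v)\le2\rho(v)$.

If $d(v,S^\circ)>2\rho(v)$, then $\nu(v)=\rho(v)$. Every $s\in S^\circ$ then satisfies $\nu(v)<d(v,s)/2$ and $\nu(s)<3d(v,s)/2$, so $\varphi(v)>1$. Thus every south node has $d(v,S^\circ)\le2\rho(v)$.

Now let $v$ lie in a cell, and let $s$ attain $\varphi(v)$. Then

$$(\nu(v)-\nu(s))^2\le d(v,s)^2\le e^{1/\varepsilon}\nu(v)\nu(s).$$

This gives the first two bounds below. The third follows from (3) and $\varphi(v)\ge e^{-1/\varepsilon}$.

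$$\nu(v)/\Gamma\le\nu(s)\le\Gamma\nu(v),\qquad d(v,s)\le\Gamma\nu(v),\qquad\rho(v)\ge\nu(v)/\Gamma. \tag{4}$$

Let $L$ be the upper limit of the cell's band. Each node of the cell is within $L$ of a node of $N$, and $N$ is a shortest path starting at $o$. Hence any two nodes of the cell are within $(1/\varepsilon+4)L$ of each other.

Fix a node $v_0$ of the cell, a minimizer $s_0$ for it, and a center $s$ within $\nu(s_0)/2$ of $s_0$. By (4), $L/(2\Gamma^2)\le\nu(s)\le2\Gamma L$. For any $v$ in the cell, a nearest node $x\in B$ satisfies

$$d(x,s)\le L+(1/\varepsilon+4)L+\Gamma L+\Gamma L/2\le3\Gamma L\le\Lambda\nu(s).$$

So some node of $A_s$ is within $\nu(s)/\Lambda\le L/\Gamma^2\le\rho(v)$ of $x$. Take that node as $a(v)$. This proves Claim 1.

**Claim 2.** *A piece $uv$ of length $c$ with $\rho=\min(\rho(u),\rho(v))>0$ joins different classes with probability at most $5\varepsilon c/\rho$.*

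The functions $\nu$ and $d(\cdot,s)$, for $s\in S^\circ$, are 1-Lipschitz and at least $\rho$ at both ends. Along the piece, $\ln\nu$ therefore changes by at most $c/\rho$, and $\ln\varphi$ by at most $3c/\rho$. The thresholds $\pm\tau$ separate the ends with probability at most $3\varepsilon c/\rho$, and $\theta_1$ does so with probability at most $\varepsilon c/\rho$. Within a band, $\theta_2$ separates them with probability at most $\varepsilon c/L\le\varepsilon c/\rho$. This proves Claim 2.

Reroute the flow on each piece $uv$ that joins different classes. It goes from $u$ to $a(u)$ by a shortest path, from $a(u)$ to $a(v)$ in the boundary spanner, and from $a(v)$ to $v$ by a shortest path. By Claim 1, the first and last parts have total length at most $6\max(\rho,c)$. The whole route therefore has length at most $(1+\varepsilon)c+18\max(\rho,c)$.

If $c\le\rho$, Claim 2 bounds the expected length used for the piece by $(1+91\varepsilon)c$. If $c>\rho$, the length used is at most $20c$. The latter happens only for the two end pieces of an edge, which account for at most an $\varepsilon/20$ fraction of its cost. Fix an outcome in which the unchanged pieces and the new paths, priced separately, cost at most $(1+92\varepsilon)C(f)$.

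For each class, add up its unchanged pieces and the path flows between its nodes and their anchors. The resulting flow has its boundary on the anchors of that class. In particular, it is a flow of the undivided strip. Move the north and south flows onto $N$ and $S$ by Lemma 3.1, and move each cell flow into the subgraph for its set $A_s$.

Together with the paths in the boundary spanner, these flows have boundary $\partial f$ and lie in the output. They cost at most $(1+\varepsilon)^2(1+92\varepsilon)C(f)$. ∎

**Theorem 3.5.** *For fixed $\varepsilon$ and $\kappa$, given a tree $T$ in a connected planar graph, one can find in polynomial time a connected subgraph $H\supseteq T$ of length $O_*(c(T))$ that $(1+O(\varepsilon))$-serves $V(T)$.*

**Proof.** Cut along $T$ and run Algorithm STRIP on every strip. Map the outputs back to the original graph, add $T$, and let $H$ be the component containing $T$. The length bound follows from Lemma 3.4.

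Lift a flow with boundary on $T$ to the cut graph, using one copy of each edge of $T$. Assign every edge to one strip containing it. The part of the flow assigned to a strip has its boundary on the outer boundary of that strip. Replace each part using Lemma 3.4, add the results, and map back. Subadditivity gives the cost bound. ∎

## 4. Many Sources and Sinks

With one sink, OPT is at least the length of a minimum Steiner tree on the sources and the sink. Theorems 3.5 and 2.3 then give the scheme directly. With many sinks, such a tree may be much longer than OPT, so we first split the instance. We use the prize-collecting clustering of Bateni, Hajiaghayi and Marx [BHM], in the following form (see [BHKM]).

**Clustering.** Given a graph with edge lengths and node potentials $\pi\ge0$, one can find in polynomial time a subgraph $W$ with $c(W)\le2\sum_v\pi(v)$ and the following property. For every subgraph $Y$ there is a node set $X$ with $\pi(X)\le c(Y)$, such that any two nodes outside $X$ that are connected by $Y$ lie in the same component of $W$.

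**Algorithm IMPROVE** (input: a feasible flow $f$)

1. Contract each component $F$ of the support of $f$ to a node of potential $C(f|_F)/\varepsilon$. Give all other nodes potential zero, and compute $W$.
2. In $G$, take spanning trees $T_1,T_2,\dots$ of the components of the union of $W$ and the support of $f$. Let $b_i$ be the restriction of $b$ to $V(T_i)$.
3. For each $b_i\ne0$, construct $H_i$ from $T_i$ by Theorem 3.5, and run Algorithm HEIGHTS on $H_i$ and $b_i$.
4. Output the sum of the resulting flows.

Each component of the support of $f$ has balance zero, so each $b_i$ sums to zero. Also $\sum_ic(T_i)\le(1+2/\varepsilon)C(f)$, and hence $\sum_ic(H_i)=O_*(C(f))$. In Step 3 we choose $\eta$, depending only on $\varepsilon$ and $\kappa$, so that $\eta\sum_ic(H_i)\le\varepsilon C(f)$.

**Lemma 4.1.** *Algorithm IMPROVE returns a feasible flow of cost at most $(1+O(\varepsilon))\mathrm{OPT}+\varepsilon C(f)$.*

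**Proof.** By Theorems 2.3 and 3.5, it suffices to show that the optima for the $b_i$ in $G$ total at most $(1+2\varepsilon)\mathrm{OPT}$.

Let $f^*$ be optimal, and let $Y$ be the image of its support in the contracted graph. Take the corresponding set $X$. Let $f^X$ be the restriction of $f$ to the components represented in $X$. Then $C(f^X)=\varepsilon\pi(X)\le\varepsilon\,\mathrm{OPT}$.

The boundary of $f^*-f^X$ equals $b$ on the components outside $X$ and is zero elsewhere. If two nodes of these components are connected in the support of $f^*-f^X$, their images are connected by $Y$. They therefore belong to the same tree $T_i$.

Split both $f^*-f^X$ and $f^X$ into the components of their supports. Each resulting flow has its boundary within a single tree. Grouping them by tree gives flows with boundaries $b_i$ and total cost at most $C(f^*)+2C(f^X)$. ∎

**Proof of Theorem 1.1.** Start with an integral flow minimizing $\sum_ec_e|f_e|$. Since $\lambda|x|\le g(x)\le\kappa|x|$ for integers $x$, this flow costs at most $\kappa D\cdot\mathrm{OPT}$. After $j$ applications of Algorithm IMPROVE the cost is at most

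$$\Bigl(\frac{1+O(\varepsilon)}{1-\varepsilon}+\varepsilon^j\kappa D\Bigr)\mathrm{OPT}.$$

Take $j=1+\lceil\log_2(\kappa D)\rceil$ and rescale $\varepsilon$. Every step is deterministic and polynomial in the input size and $D$. ∎

**Corollary 4.2.** *Unit-demand CND on planar graphs has a polynomial-time approximation scheme, with the cable capacity part of the input.*

## 5. Unsplittable Integer Demands

We return to CND with sink $t$, one cable type of capacity $U$ and price 1, and integer demands $\mathrm{dem}_v$ written in binary. Each source must use one path, and OPT now denotes the optimum under this requirement. We use the standard conversion of a splittable flow into a tree, which loses a factor of two (see [GR]).

**Theorem 5.1.** *For every fixed $\varepsilon>0$, CND with integer demands on planar graphs has a polynomial-time $(2+\varepsilon)$-approximation algorithm. With demands in binary, approximating it within $3/2-\varepsilon$ is NP-hard.*

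**Proof.** Call a source *large* if $\mathrm{dem}_v>U/\varepsilon$, and *small* otherwise. Route each large source along a shortest path on its own cables. This costs at most $(1+\varepsilon)R$, where $R=\sum_{v\text{ large}}\mathrm{dem}_v\,d(v,t)/U$.

Let $\mathrm{OPT}'$ be the optimum for the small sources alone. Suppose an edge in an optimal solution has $x$ cables, load $y$ from large sources and load $z$ from small ones. Either $y=0$ or $x\ge1/\varepsilon$, and in both cases $y/U+\lceil z/U\rceil\le(1+\varepsilon)x$. Hence $R+\mathrm{OPT}'\le(1+\varepsilon)\mathrm{OPT}$.

Put $M=\lceil n/\varepsilon\rceil$. Give each small source demand $\lceil M\,\mathrm{dem}_v/U\rceil$, and use capacity $M+n$. Every unsplittable solution for the small sources remains feasible, and the total supply is now polynomial. Theorem 1.1 gives a flow $f$ of cost at most $(1+\varepsilon)\mathrm{OPT}'$ in this instance. Therefore

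$$\Psi(f):=\sum_{e:f_e\ne0}c_e\bigl(1+|f_e|/M\bigr)\le(2+\varepsilon)(1+\varepsilon)\mathrm{OPT}'.$$

While the support of $f$ contains a cycle, push flow around it until an edge empties, in a direction that does not increase $\sum_ec_e|f_e|$. This does not increase $\Psi$, and it ends with a tree containing $t$. Route the original small demands in that tree. Edge $e$ carries at most $U|f_e|/M$, so the cables cost at most $\Psi(f)$. The total cost is $(2+O(\varepsilon))\mathrm{OPT}$, and we rescale $\varepsilon$.

For hardness, take a Partition instance $a_1,\dots,a_m$ with sum $2A$ and all $a_i\le A$. Join a node $s$ to $t$ by two internally disjoint paths of $L$ unit-length edges each. Give their inner nodes unit demand. Attach sources of demands $La_i$ to $s$ by edges of length $1/m$, and put $U=LA+L-1$.

If a partition exists, one cable per edge suffices, at cost $2L+1$. Otherwise one path carries at least $L(A+1)>U$ along its whole length, and the other needs cables on at least $L-1$ edges. The cost is then at least $3L-1$. Take $L$ large in terms of $\varepsilon$. ∎

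## 6. Extensions

The scheme also applies to networks with a bounded number of overpasses.

**Theorem 6.1.** *Theorem 1.1 holds for graphs embedded in an orientable surface of any fixed genus $\gamma$.*

**Proof.** Planarity was used only in Algorithm HEIGHTS and in forming strips. In a cellular embedding, any spanning tree has an edge-disjoint dual spanning tree, and at most $2\gamma$ edges lie in neither [E2]. Each connected subgraph inherits a cellular embedding of genus at most $\gamma$.

In Algorithm HEIGHTS, the dual without $Z$ has treewidth $O((\gamma+1)k)$ [E1]. Let $f^*$ be optimal and acyclic. Choose $h\in\Omega$ so that $f^h$ agrees with $f^*$ on the dual tree. The circulation $f^*-f^h$ is determined by its values on the leftover edges, and these are at most $2D+2M$ in absolute value. Try all polynomially many possibilities, add each circulation to $f^0$, run the algorithm, and keep the cheapest output.

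In Algorithm IMPROVE, let $R_i$ be the cost of the part of $f$ on $V(T_i)$. Besides $T_i$, retain only the edges that lie on a path of length at most $R_i$ starting in $T_i$. This preserves an optimal flow for $b_i$. Extend $T_i$ by shortest paths to a spanning tree. Add to $T_i$ the leftover edges for this tree, together with the tree paths from their ends to $T_i$.

The resulting subgraph has length at most $c(T_i)+6\gamma R_i$. Cutting along it gives a plane graph in which its copies bound one face [BDT]. The proof of Theorem 3.5 applies with this subgraph in place of $T$. Since $\sum_iR_i=C(f)$, we still have $\sum_ic(H_i)=O_*(C(f))$ for fixed $\gamma$. ∎

Several cases remain open here. The scheme needs a bounded price ratio and is polynomial in $D$ rather than $\log D$. With Steiner nodes, its exponent grows very rapidly with $1/\varepsilon$. It does not cover the version in [HRS] with sink opening costs, whose reduction adds a node adjacent to all others. For unsplittable demands on planar graphs, a gap remains between $3/2$ and $2$.
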